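# Pair-$\rho$: Running Any Statistical-Query Algorithm on a Hidden Group of Clients, with an Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) usually weights all samples equally, so corrupted clients enter the training objective. Non-proportional aggregation is meant to block them. We determine how completely this can be done, and at what cost. We assume that every client supplies two independent samples from its own distribution, and that the clients' $\chi^2$-heterogeneity is at most $\chi$. An unknown fraction $p$ of the clients, possibly a minority, is clean. We give aggregation weights, Pair-$\rho$, that apply to *every* algorithm which accesses data through $q$ averages of precision $\tau$, including gradient training of non-convex models. Let $H=\chi/(p\varepsilon^2)$. With probability at least $1/2$, one of $q(H/\tau)^{O(H)}$ weighted runs is a valid run on a distribution that is *supported on the clean data* and is within total variation $\varepsilon$ of it. For fixed $\chi,p,\varepsilon$ the overhead is polynomial, however small $\tau$ is. The exponent is optimal: for $\chi\ge2$, $p\le1/2$ and small $\varepsilon,\tau$, any two-sample procedure with this guarantee must output $(1/\tau)^{\Omega(H)}$ candidates. For fixed $p$, no constant number of samples per client improves the exponent $\chi/\varepsilon^2$ by more than a constant factor. With one sample per client, the cost is exponential in $1/\tau$.

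## 1 Introduction

Federated Learning (McMahan et al., 2017) trains a model by aggregating updates computed on clients' private data. These data are heterogeneous. Classes are imbalanced, features come from different domains, and some clients hold wrong labels. Proportional aggregation ignores these differences and optimizes the loss on the pooled data.

**Definition 1** *Clients $i$ are drawn from a population $\mathcal C$, and client $i$ has a distribution $P_i$ on a sample space $\mathcal Z$. The pooled distribution and the distribution of a group $S$ of clients are*
$$P:=\mathbb E_{i}[P_i],\qquad P_S:=\mathbb E_i[P_i\mid i\in S].\tag{1}$$

The paper *Exp-$\alpha$: Beyond Proportional Aggregation in Federated Learning* (henceforth Exp-$\alpha$) argues that $P$ can be the wrong target. It asks for aggregation that blocks label-flipped clients and combines with any backbone algorithm. Its loss-based weights help on non-convex models even when most clients are flipped. Its theory is an upper bound for strongly convex objectives, with a non-vanishing error. This leaves two questions. Can aggregation weights provably block corrupted clients for a general backbone? What is the unavoidable trade-off between cost and error?

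Making the influence of corrupted clients *small* does not answer the first question. A backbone may need its gradients to precision $\tau=1/\mathrm{poly}(d)$ in dimension $d$, and then a small constant bias can ruin it. We instead control the *form* of the error.

**Definition 2** *A distribution $Q$ is an $\varepsilon$-clean version of $P_S$ if $Q\le 2P_S$ as measures and $\mathrm{TV}(Q,P_S)\le\varepsilon$.*

A clean version may reweight or omit some clean data, but it adds nothing. If a model fits $P_S$ exactly, it fits $Q$ exactly. Our goal is to run the backbone on a clean version to precision $\tau\ll\varepsilon$, without knowing $S$. Our contributions are:

- We achieve this for every statistical-query backbone and every group of mass at least $p$, given two independent samples per client and heterogeneity at most $\chi$. The output is a list of runs, and the server sees only sums over clients. We need no trusted data, convexity or parametric noise model (Thm. 1).
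- We show that the optimal list size with two samples is $(1/\tau)^{\Theta(\chi/(p\varepsilon^2))}$, for backbones with at most $1/\tau$ queries and in the parameter range of Thm. 2. We also give a lower bound for every local dataset size $n$, and an exponential one for pooled data (Prop. 1).

The constants in the exponent are large. These are results on the complexity of aggregation, and we report no experiments.

## 2 Background and Related Works

**Non-Proportional Aggregation.** Cho et al. (2020) and Exp-$\alpha$ prove convergence bounds in which loss-based preferences among clients shrink one term and add a bias term. Our trade-off concerns different quantities, namely cost and distortion of the clean data, and we bound it from both sides.

**Robust Aggregation.** Byzantine-robust rules have an error floor under heterogeneity (Karimireddy et al., 2022). With a fraction $\beta$ of adversarial batches of size $n$, the optimal estimation error is of order $\beta/\sqrt n$ up to logarithms (Qiao & Valiant, 2018; Chen et al., 2020; Jain & Orlitsky, 2020). Precision $\tau$ then needs $n=\Omega(\beta^2/\tau^2)$. We use $n=2$, against a weaker adversary: corrupted clients choose their distributions but sample independently from them. Prop. 1 shows that this restriction cannot be dropped. Lists are the standard output when the clean data are a minority (Charikar et al., 2017). Efficient results for batches (Das et al., 2023) and for heavy contamination (Klivans et al., 2025) treat specific models or structured distributions.

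**Statistical Queries.** The closest precedent for a guarantee covering all backbones is due to Kearns (1998): every statistical-query (SQ) learner tolerates uniformly random label flips. Anagnostides et al. (2021) treat input-dependent flips when the noise function is available to the learner. Unknown input-dependent flips make the pooled problem hard. For halfspaces on $\mathbb R^d$, beating the noise rate has superpolynomial SQ complexity (Nasser & Tiegel, 2022), and a similar barrier holds under a cryptographic assumption (Diakonikolas et al., 2022). Crowdsourced learners avoid this by having several workers label the *same* point (Awasthi et al., 2017; Zeng & Shen, 2023). Our clients share no points.

Appendix A.1 credits the techniques we use.

## 3 Going Beyond the Pooled Distribution

Sec. 3.1 states the model and Sec. 3.2 gives the main guarantee. Sec. 3.3 shows that its cost is optimal, and Sec. 3.4 explains the weights.

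### 3.1 Paired Aggregation: Assumptions and Notations

We work in the cross-device setting, where each round draws fresh clients independently from $\mathcal C$.

**Assumption 1** *A sampled client $i$ holds two independent samples $z,z'\sim P_i$.*

**Assumption 2** *The densities $r_i=dP_i/dP$ exist and satisfy $\mathbb E_i\mathbb E_{P}[r_i^2]\le\chi$.*

Equivalently, $1+\mathbb E_i\,\chi^2(P_i\Vert P)\le\chi$. Sec. 4.1 shows that arbitrary label corruption among $K$ classes gives $\chi\le K$ in any dimension, when clients share a feature distribution.

A *backbone* makes at most $q$ adaptive queries $\varphi:\mathcal Z\to[-1,1]$ and then produces an output. A run is *$\tau$-accurate for $Q$* if each query $\varphi$ is answered within $\tau$ of $\mathbb E_Q\varphi$. Gradient coordinates are the main example of queries (Feldman et al., 2017).

A *task* assigns to each $Q$ a set $\mathcal G(Q)$ of acceptable outputs. The backbone *solves* the task if, for every $Q$ and every answering process, the probability that the run is $\tau$-accurate for $Q$ and the output is outside $\mathcal G(Q)$ is at most $1/3$. This is the usual SQ guarantee.

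We count real arithmetic, elementary functions and Gaussian sampling at unit cost.

### 3.2 Paired Aggregation: A Guarantee for Every Backbone

**Theorem 1** *Assume Assumptions 1–2. Let $p,\tau\in(0,1]$, $\varepsilon\in(0,1/3]$ and $H=\chi/(p\varepsilon^2)$. Let a backbone solve a task $\mathcal G$ with $q\ge1$ queries of precision $\tau$. Pair-$\rho$ runs the backbone*
$$T=q\,(H/\tau)^{O(H)}$$
*times, answering queries by averages with nonnegative weights. It uses $\mathrm{poly}(T)$ clients, additional operations and query evaluations, and the server receives only sums over clients.*

*For every group $S$ with $\mathcal C(S)\ge p$, the following holds with probability at least $1/2$. Some run is $\tau$-accurate for an $\varepsilon$-clean version $Q$ of $P_S$, and its output lies in $\mathcal G(Q)$.*

The proof is in Appendix A.4. Repeating the procedure $\lceil\log_2(1/\delta)\rceil$ times raises the probability to $1-\delta$. The clients in $S$ may differ from one another, and their data need not be realizable. A single $Q$ serves for the whole run, so the backbone's own analysis applies without modification.

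### 3.3 Paired Aggregation: Trade-Off between Cost and Error

The exponent in Thm. 1 grows as $\varepsilon$ shrinks, and this is unavoidable. Call a procedure *$T$-isolating* for a backbone if it outputs $T$ query transcripts and has the following property. For every population satisfying Assumption 2 and every group $S$ of mass at least $p$, with probability at least $1/2$ some transcript is $\tau$-accurate for an $\varepsilon$-clean version of $P_S$. The procedure may use any number of clients and unlimited computation.

**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $\chi\ge2$, $p\le1/2$, $\varepsilon\le c_0/n^2$ and $\tau\le H^{-C_0}$. There is a deterministic backbone with $q\le1/\tau$ for which every $T$-isolating procedure that sees $n$ independent samples per client has*
$$T\ \ge\ (1/\tau)^{\,c_0\chi/(n^4p^{2/n}\varepsilon^2)}.$$

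The proof is in Appendix A.6. For $n=2$, Thms. 1 and 2 give the optimal cost $(1/\tau)^{\Theta(\chi/(p\varepsilon^2))}$ in this range, tight in all three parameters. For any fixed $n\ge2$ and $p\le1/2$, the optimal exponent is $\Theta(\chi/\varepsilon^2)$.

The next statement shows that both parts of Assumption 1 are needed.

**Proposition 1** *Fix $p\in(0,1)$, $\chi=2$ and $\varepsilon\le1/3$. As $\tau\to0$, there is a backbone with $q\le1/\tau$ for which every $T$-isolating procedure that sees one sample per client has $T\ge e^{\Omega_p(1/\tau)}$. The same holds with two samples if clients outside $S$ may correlate them arbitrarily.*

### 3.4 Paired Aggregation: The Weights

The ideal weight for a sample $z$ is $G(z)=dP_S/dP(z)$, which cannot in general be identified. The construction works around this in three steps.

First, let $\Phi$ be a vector of features and $b=\mathbb E_{P_S}\Phi$. Pairs reveal the matrix
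$$B=\mathbb E[\Phi(z)\Phi(z')^\top]\succeq p\,bb^\top .$$
It follows that the regression of $G$ on $\Phi$ has the form $a=v\cdot\psi$. The embedding $\psi$ is known, and the unknown vector $v$ has a norm bound independent of the number of features.

Second, we guess $v$ with a Gaussian vector $\bar v$. Client $j$, holding the sample $z_j$, receives the aggregation weight
$$\rho_j\propto w(z_j),\qquad w=(\bar v\cdot\psi)\,\mathbf 1\{\bar v\cdot\psi\ge4|\psi|\}.\tag{2}$$
With inverse-polynomial probability, $w$ is within a constant factor of $a$ nearly everywhere on its support.

Third, this crude guess is enough. Put $h=w/a$. If $G-a$ is uncorrelated with $h\varphi$ for every query $\varphi$, then
$$\mathbb E_P[w\varphi]=\mathbb E_P[ah\varphi]\approx\mathbb E_P[Gh\varphi]=\mathbb E_{P_S}[h\varphi].$$
The error of the guess has become a positive reweighting of the *clean* data. We cannot compute $h$, but it is approximately a combination of random Fourier features of known quantities. If a correlation remains, appending one such feature improves the regression in expectation. This can happen only polynomially often.

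Appendix A.2 gives the full algorithm.

## 4 Applications

Proofs for this section are in Appendix A.7.

### 4.1 Imbalance, Label Flipping and Domain Shift

**Proposition 2** *If one finite measure $\mu$ satisfies $P_i\le\mu$ for all $i$, then Assumption 2 holds with $\chi=\mu(\mathcal Z)$.*

Suppose all clients share a feature distribution and assign $K$ labels by arbitrary randomized, input-dependent rules. Taking $\mu$ to be that distribution times counting measure gives $\chi\le K$.

More generally, let each client's feature distribution be any mixture of $KK'$ fixed distributions, one for each class in each of $K'$ domains. Summing these distributions gives $\chi\le K^2K'$. This covers the three types of heterogeneity studied in Exp-$\alpha$, together and at any severity.

### 4.2 Gradient Training

**Corollary 1.1** *Adopt the setting of Thm. 1. Let the loss $f(\mathbf W;z)$, $\mathbf W\in\mathbb R^d$, be continuously differentiable in $\mathbf W$ with partial derivatives in $[-1,1]$, and write $F_Q=\mathbb E_Qf$. Run any deterministic first-order server optimizer for $R$ rounds. With probability at least $1/2$, one of $Rd\,(H/\tau)^{O(H)}$ runs has all its aggregated gradients within $\tau$ of $\nabla F_Q$ in each coordinate, for a single $\varepsilon$-clean version $Q$ of $P_S$.*

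*Suppose also that $f$ is convex and nonnegative, and let $\mathrm{OPT}=\min_{|\mathbf W|\le D}F_{P_S}(\mathbf W)$. For any $\zeta>0$, with $R$ and $1/\tau$ polynomial in $d,D,1/\zeta$, such a run of projected gradient descent returns $\hat{\mathbf W}$ with*
$$P_S\big(f(\hat{\mathbf W};z)>(2\,\mathrm{OPT}+\zeta)/\varepsilon\big)\le2\varepsilon .$$

The first part needs no convexity. When $\mathrm{OPT}=0$ and $H$ is fixed, the second part drives the loss to any inverse-polynomial level, in polynomial time, on all but a $2\varepsilon$ fraction of the clean data.

### 4.3 Classification

**Corollary 1.2** *Adopt the setting of Thm. 1. Let a class $\mathcal F$ be SQ-learnable to error $\varepsilon$ from noise-free data under every feature distribution, with $q$ queries of precision $\tau$. Suppose the clients in $S$ label by the same $f^*\in\mathcal F$. With probability at least $1-\delta$, one of $O(T\log(2/\delta))$ hypotheses has error at most $2\varepsilon$ on $P_S$.*

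*If all clients share a feature distribution and $p>1/2$, the server can select a single hypothesis of error at most $4\varepsilon/(2p-1)$, with probability at least $1-2\delta$.*

This extends Kearns' theorem from uniformly random flips to arbitrary unknown client-wise flips. The overhead is polynomial for fixed $K,p,\varepsilon$.

## 5 Conclusion

Pooling discards the information that two samples came from the same client. Under bounded heterogeneity and independent local sampling, that information lets aggregation weights isolate a hidden group for every SQ backbone, with optimal exponent $\Theta(\chi/(p\varepsilon^2))$. Our guarantee is for Pair-$\rho$ and says nothing about the loss-based weights of Exp-$\alpha$. It also does not cover local training on many samples of one client. The optimal dependence on $p$ for $n>2$, and the optimal cost when $n\gg\varepsilon^{-1/2}$, remain open.

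# A Appendix

## A.1 Extended Related Works

**Pair Statistics.** Estimating between-source second moments from two samples per source is standard in mixture learning (Rabani et al., 2014; Kong et al., 2020) and contrastive learning (HaoChen et al., 2021). The fact that second moments confine the mean of a large subpopulation underlies spectral list decoding (Charikar et al., 2017).

**Dense Models.** Replacing an unknown density by a simple function that passes the same tests is the idea of the dense model theorem (Green & Tao, 2008; Reingold et al., 2008). Our potential argument follows regularity and multiaccuracy arguments (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Here the density cannot be sampled, so neither the simple function nor its failed tests can be observed. The division by the unknown function $a$ is what handles this.

**Gaussian Tools.** The change of measure in Lemma 2 is the one used in PAC-Bayes margin bounds (Langford & Shawe-Taylor, 2002). Random Fourier features are due to Rahimi & Recht (2007).

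## A.2 Algorithm Description of Pair-$\rho$

We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Set
$$\Lambda=16\sqrt H,\quad \eta=\frac{\tau}{100\Lambda^2},\quad \lambda=4\ln\frac{24}{\eta^2},\quad \gamma=\eta e^{-\lambda\Lambda^2},\quad \Delta=\frac{\gamma^2}{4(q+2)},$$
$$T=\Big\lceil 64\Lambda^2e^{\lambda\Lambda^2}/\Delta\Big\rceil,\qquad \omega=\frac1{4T},\qquad N=64T^4 .$$
Since $\chi\ge1$, we have $\Lambda\ge16/\varepsilon\ge48$ and $\Lambda^2\ge1/p$. Since $\lambda\Lambda^2=O(H\log(H/\tau))$, we have $T=q(H/\tau)^{O(H)}$.

**Algorithm 1: Pair-$\rho$.** Start with $\Phi\equiv(1)$. At stage $t=1,\dots,T$ the feature map is $\Phi:\mathcal Z\to[-1,1]^t$.

1. **Embed.** Over $N$ fresh clients, let $\hat\Sigma$ be the average of $\Phi(z)\Phi(z)^\top$ and $\hat B$ the symmetrized average of $\Phi(z)\Phi(z')^\top$. Put $M=\hat\Sigma+I$ and $C=\hat B+2\omega I$, replacing $C$ by $I$ if it is not positive definite. Factor $C=LL^\top$ and set
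$$\psi=\frac{L^\top M^{-1}\Phi}{\Lambda\sqrt p},\qquad \hat\psi=\psi/|\psi|\quad(\hat\psi=0\text{ where }\psi=0).$$
2. **Guess.** Draw $\bar v\sim\mathcal N(0,I/\lambda)$. Put $c=\bar v\cdot\hat\psi$, $U=\{c\ge4\}$ and $w=|\psi|\,c\,\mathbf 1_U$. Put $y=\hat\psi/c$ on $U$ and $y=0$ elsewhere.
3. **Train.** Run the backbone with fresh randomness and record its output. Answer each query $\varphi$ by $\sum_jw(z_j)\varphi(z_j)/\sum_jw(z_j)$ over $N$ fresh clients, or by $0$ if the denominator vanishes. Call the queries $\varphi_1,\dots,\varphi_q$, padding with the constant $1$ if needed, and put $\varphi_0\equiv1$.
4. **Refine.** Draw $k$ uniformly from $\{0,\dots,q+1\}$ and $\xi\sim\mathcal N(0,\lambda I)$. If $k=q+1$, append $g=4/\max(c,4)$ to $\Phi$. Otherwise append
$$f_{k,\xi}=\varphi_k\,\mathbf 1_U\,e^{\lambda(|y|^2-1)/2}\cos(\xi\cdot y-\pi/4).$$

Because $|y|\le1/4$, all features lie in $[-1,1]$. Each feature is computed from the earlier features of the same sample with $O(t^2)$ operations and one query evaluation. This gives the resource bounds of Thm. 1.

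## A.3 Lemmas

Fix $S$ and let $G=dP_S/dP$. Then $0\le G\le1/p$ and $\mathbb E_PG=1$, so $\|G\|\le\Lambda$. Within a stage, define
$$\Sigma=\mathbb E_P\Phi\Phi^\top,\quad b_i=\mathbb E_{P_i}\Phi,\quad B=\mathbb E_ib_ib_i^\top,\quad b=\mathbb E_{P_S}\Phi,$$
$$v=\Lambda\sqrt p\,L^{-1}b,\qquad a=v\cdot\psi=b^\top M^{-1}\Phi,\qquad E=G-a .$$
The potential
$$J(\Phi)=\min_x\ \|G-x\cdot\Phi\|^2+|x|^2$$
lies in $[0,\Lambda^2]$ and never increases when a feature is appended.

**Lemma 1** *Bounded embedding. Let $\mathcal E_1$ be the event that $\hat\Sigma-\Sigma$ and $\hat B-B$ have operator norm at most $\omega$. Given the earlier stages, $\Pr(\mathcal E_1)\ge1/2$. On $\mathcal E_1$,*
$$|v|\le\Lambda,\qquad \mathbb E_P|\psi|^2\le\varepsilon^2/128,\qquad \|E\|\le\Lambda,$$
*and appending any $f:\mathcal Z\to[-1,1]$ decreases $J$ by at least $\langle E,f\rangle^2/2-\Delta$.*

Next put $u=(v-\bar v)\cdot\hat\psi$ and $X=\{|u|\ge1\}$, so that $a=|\psi|(c+u)$. Define
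$$h=\frac{c}{c+u}\ \text{ on }U\setminus X,\quad h=0\ \text{ elsewhere},\qquad \tilde h=\mathbf 1_U\int_0^{\lambda/2}e^{-s\,v\cdot y}\,ds .$$
Let $\nu=\mathbb E_{P_S}h$ and $dQ=(h/\nu)\,dP_S$, with $Q=P_S$ if $\nu=0$. This distribution is determined before Step 3.

**Lemma 2** *Good guess. Let $\mathcal E_2$ be the event that $\|h-\tilde h\|\le\eta$, $P(X)\le\eta^2$ and $\|w\|\le\Lambda$. Given any outcome of Step 1 in $\mathcal E_1$, $\Pr(\mathcal E_2)\ge\frac14e^{-\lambda\Lambda^2}$.*

**Lemma 3** *Good sampling. Let $\mathcal E_3$ be the event that both of the following hold.*

- *For every query $\varphi$, the empirical means of $w\varphi$ and $w$ are within $\tau/10$ of their expectations under $P$.*
- *If the run is $\tau$-accurate for $Q$, its output lies in $\mathcal G(Q)$.*

*Given any outcome of Steps 1–2 in $\mathcal E_1\cap\mathcal E_2$, $\Pr(\mathcal E_3)\ge1/2$.*

**Lemma 4** *Transfer. Assume $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. Suppose the random feature $f$ of Step 4 satisfies $\mathbb E_{k,\xi}\langle E,f\rangle^2\le4\Delta$. Then $Q$ is an $\varepsilon$-clean version of $P_S$, and the run is $\tau$-accurate for $Q$.*

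## A.4 Proof of Theorem 1

Call a stage *lucky* if $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ holds. By Lemmas 1–3, each stage is lucky with probability at least $\theta=e^{-\lambda\Lambda^2}/16$ given the past.

Call a lucky stage *successful* if $\mathbb E_{k,\xi}\langle E,f\rangle^2\le4\Delta$. By Lemma 4 and $\mathcal E_3$, a successful stage gives the conclusion of the theorem.

Both properties are determined before Step 4. In a lucky but unsuccessful stage, Lemma 1 shows that Step 4 decreases $J$ by at least $2\Delta-\Delta=\Delta$ in conditional expectation. Since $J$ is non-increasing and lies in $[0,\Lambda^2]$, the expected number of such stages is at most $\Lambda^2/\Delta$.

Let $T^*$ be the first successful stage, or $T$ if there is none. The event $\{T^*\ge t\}$ is determined before stage $t$. Hence the expected number of lucky stages up to $T^*$ is at least $\theta\,\mathbb ET^*$. At most one of these stages is successful, so
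$$\mathbb ET^*\le\frac{1+\Lambda^2/\Delta}{\theta}\le\frac{32\Lambda^2e^{\lambda\Lambda^2}}{\Delta}\le\frac T2 .$$
By Markov's inequality, the probability that no stage succeeds is at most $1/2$. ∎

## A.5 Proof of Lemmas

*Proof of Lemma 1.* By Assumption 1, $\mathbb E[\Phi(z)\Phi(z')^\top]=B$. Each of $\hat\Sigma,\hat B$ has expected squared Frobenius error at most $T^2/N=\omega^2/4$. Markov's inequality gives $\Pr(\mathcal E_1)\ge1/2$. On $\mathcal E_1$,
$$B+\omega I\preceq C\preceq B+3\omega I,\qquad \Sigma\preceq M,\qquad I\preceq M .$$

For every $x$, Jensen's inequality gives $x^\top Cx\ge\mathbb E_i(x\cdot b_i)^2\ge p(x\cdot b)^2$. Taking $x=C^{-1}b$ yields $b^\top C^{-1}b\le1/p$, which is $|v|\le\Lambda$.

For $r\in L^2(P)$ and $b_r=\mathbb E_P[r\Phi]$,
$$b_r^\top M^{-1}b_r=\max_x\,(2x\cdot b_r-x^\top Mx)\le\max_x\,\big(2\langle r,x\cdot\Phi\rangle-\|x\cdot\Phi\|^2\big)\le\|r\|^2.\tag{3}$$
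Applying (3) to each $r_i$ and using Assumption 2,
$$\Lambda^2p\,\mathbb E_P|\psi|^2=\operatorname{tr}(CM^{-1}\Sigma M^{-1})\le\operatorname{tr}(CM^{-1})\le\mathbb E_i\,b_i^\top M^{-1}b_i+3\omega T\le2\chi .$$
Since $\Lambda^2p=256\chi/\varepsilon^2$, this is the bound on $\psi$.

Let $\hat x=M^{-1}b$, so that $a=\hat x\cdot\Phi$. Then
$$\|E\|^2=\|G\|^2-2\hat x^\top M\hat x+\hat x^\top\Sigma\hat x\le\|G\|^2\le\Lambda^2 .$$

Finally, (3) gives $|\hat x|^2\le\hat x^\top M\hat x\le\Lambda^2$. The objective defining $J$ is quadratic with matrix $\Sigma+I$. Its value at $\hat x$ exceeds its minimum by $\delta^\top(\Sigma+I)^{-1}\delta$, where
$$\delta=(\Sigma+I)\hat x-b=(\Sigma-\hat\Sigma)\hat x .$$
This excess is at most $\omega^2\Lambda^2\le\Delta$. After appending $f$, the coefficient vector $(\hat x,s)$ has objective value at most $J+\Delta-2s\langle E,f\rangle+2s^2$. Take $s=\langle E,f\rangle/2$. ∎

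*Proof of Lemma 2.* First suppose that $\bar v\sim\mathcal N(v,I/\lambda)$. For each $z$, $u(z)$ is then a centered Gaussian of variance at most $1/\lambda$. On $U$ we have $v\cdot y=1+u/c\ge1-|u|/4$. There are three regions.

- Outside $U$, $h=\tilde h=0$.
- On $U\setminus X$, $h=1/(v\cdot y)$ and $v\cdot y\ge3/4$. Hence $|h-\tilde h|\le\frac43e^{-3\lambda/8}$.
- On $U\cap X$, $h=0$ and $\tilde h\le e^{\lambda|u|/8}$. Since $|u|\ge1$, we get $\tilde h^2\le e^{\lambda|u|-3\lambda/4}$.

Using $\mathbb Ee^{\lambda|u|}\le2e^{\lambda/2}$ and $e^{-\lambda/4}=\eta^2/24$,
$$\mathbb E\|h-\tilde h\|^2\le4e^{-\lambda/4}=\frac{\eta^2}6,\qquad \mathbb E\,P(X)\le2e^{-\lambda/2}\le\frac{\eta^2}{12},$$
$$\mathbb E\|w\|^2\le(\Lambda^2+1/\lambda)\,\mathbb E_P|\psi|^2\le\frac{\Lambda^2}{12}.$$
By Markov's inequality, $\mathcal E_2$ has probability at least $1/2$ under this shifted law.

The likelihood ratio of $\mathcal N(v,I/\lambda)$ to $\mathcal N(0,I/\lambda)$ has second moment $e^{\lambda|v|^2}\le e^{\lambda\Lambda^2}$ under the latter. Cauchy–Schwarz gives $\frac14\le\Pr(\mathcal E_2)\,e^{\lambda\Lambda^2}$ under the actual law. ∎

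*Proof of Lemma 3.* Each query uses fresh clients. Conditionally on the query, each of its two empirical means has variance at most $\Lambda^2/N$. By Chebyshev's inequality, the first condition fails with probability at most $200q\Lambda^2/(N\tau^2)\le1/6$. The second fails with probability at most $1/3$, because $Q$ is fixed before the run and the backbone solves the task. ∎

*Proof of Lemma 4.* Since $4\Delta=\gamma^2/(q+2)$, the hypothesis gives
$$|\langle E,g\rangle|\le\gamma,\qquad \mathbb E_\xi|\langle E,f_{k,\xi}\rangle|\le\gamma\quad(0\le k\le q).\tag{4}$$

**$Q$ is clean.** On $U\setminus X$ we have $|h-1|\le1/(c-1)\le g$. Outside $U$ we have $|h-1|=1=g$. Hence $|h-1|\le g+\mathbf 1_X$ everywhere.

Outside $X$, $ag\le|\psi|(c+1)g\le5|\psi|$, because $cg\le4$ and $g\le1$. On $X$, $ag\le\Lambda|\psi|$. By Cauchy–Schwarz, both $\mathbb E_P[\Lambda|\psi|\mathbf 1_X]$ and $P_S(X)=\langle G,\mathbf 1_X\rangle$ are at most $\Lambda\eta$. Also $\mathbb E_P|\psi|\le\varepsilon/11$ and $\gamma\le\Lambda\eta\le\varepsilon/1600$. Therefore
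$$\mathbb E_{P_S}|h-1|\le\langle E,g\rangle+\mathbb E_P[ag]+P_S(X)\le\gamma+\tfrac{5}{11}\varepsilon+2\Lambda\eta\le\varepsilon .$$
So $|\nu-1|\le\varepsilon$ and $\nu\ge2/3$. Since $0\le h\le4/3$, we get $Q\le2P_S$. Moreover,
$$\mathrm{TV}(Q,P_S)=\tfrac12\mathbb E_{P_S}|h/\nu-1|\le\tfrac12\big(|1-\nu|+\mathbb E_{P_S}|h-1|\big)\le\varepsilon .$$

**The run is accurate.** For any vectors $y,y'$, the product formula for cosines gives
$$2\,\mathbb E_\xi\big[\cos(\xi\cdot y-\tfrac\pi4)\cos(\xi\cdot y'-\tfrac\pi4)\big]=\mathbb E_\xi\big[\cos(\xi\cdot(y-y'))+\sin(\xi\cdot(y+y'))\big]=e^{-\lambda|y-y'|^2/2}.$$
Take $y'=-sv/\lambda$, which does not depend on $z$. Rearranging,
$$\varphi_k\mathbf 1_U\,e^{-s\,v\cdot y}=2e^{s^2|v|^2/(2\lambda)+\lambda/2}\ \mathbb E_\xi\big[\cos(\xi\cdot y'-\tfrac\pi4)\,f_{k,\xi}\big].$$
Take the inner product with $E$, integrate over $s\in[0,\lambda/2]$, and use (4):
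$$|\langle E,\tilde h\varphi_k\rangle|\le\lambda e^{\lambda\Lambda^2/8+\lambda/2}\gamma\le e^{\lambda\Lambda^2}\gamma=\eta .$$
We have $ah=w\mathbf 1_{\mathcal Z\setminus X}$ and $\nu\,\mathbb E_Q\varphi_k=\mathbb E_P[Gh\varphi_k]$. Thus
$$\nu\,\mathbb E_Q\varphi_k-\mathbb E_P[w\varphi_k]=\langle E,\tilde h\varphi_k\rangle+\langle E,(h-\tilde h)\varphi_k\rangle-\mathbb E_P[w\varphi_k\mathbf 1_X].$$
The right side has absolute value at most $\eta+2\Lambda\eta\le\tau/10$.

By $\mathcal E_3$, the empirical mean of $w\varphi_k$ is then within $\tau/5$ of $\nu\,\mathbb E_Q\varphi_k$. By the case $k=0$, the empirical mean of $w$ is within $\tau/5$ of $\nu$. Their ratio differs from $\mathbb E_Q\varphi_k$ by at most $\frac{2\tau/5}{2/3-1/5}\le\tau$. ∎

## A.6 Proof of Theorem 2

Apart from $n,\chi,p,\varepsilon,\tau,H,T$, the notation of this subsection is local. We use three classical results.

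- **Grothendieck's inequality** (with the constant of Krivine, 1979). For finite families of vectors $\alpha_v,\beta_y$ of norm at most $1$, there are jointly distributed random signs $s(v),g(y)$ with $\alpha_v\cdot\beta_y=1.79\,\mathbb E[s(v)g(y)]$ for all $v,y$.
- **A. A. Markov's inequality.** A polynomial $R$ of degree at most $n$ on an interval of length $l$ satisfies $\max|R'|\le(2n^2/l)\max|R|$ on that interval.
- **Frankl & Rödl (1987).** There is $\epsilon_0>0$ such that the following holds whenever $8$ divides $D$. If $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ and $x\cdot x'\ne D/8$ for all $x\in\mathcal A$, $x'\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(4-\epsilon_0)^D$.

**The instance.** Set
$$\kappa=256\varepsilon,\qquad \ell=\lfloor\chi\rfloor-1\ge\chi/3,\qquad m=\Big\lfloor\frac{(2p)^{-2/n}}{(24e\,n^2\kappa)^2}\Big\rfloor .$$
For small $c_0$ we have $\kappa\le1$, $m\ge1$ and
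$$\Omega\big(\chi/(n^4p^{2/n}\varepsilon^2)\big)\le\ell m\le H .$$
Let $D$ be the largest multiple of $8$ with $2\tau\,\ell m2^D\le\varepsilon$. Then $2^{D+8}>1/(2\tau H^2)$. For large $C_0$, it follows that $D\ge\frac12\log_2(1/\tau)$ and that $D$ exceeds any required constant.

Let $Y=[m]\times\{0,1\}^D$, $\mathcal Z'=[\ell]\times Y$ and $\mathcal Z=\mathcal Z'\cup\{\perp\}$. A client is a pair $(l,d)$ with $l\in[\ell]$ and $d\in[0,1]^Y$. It outputs $(l,y)$ with probability $d(y)/|Y|$, and $\perp$ otherwise. All such clients are dominated by one measure of mass $\ell+1\le\chi$. By Prop. 2, every population of them satisfies Assumption 2.

The backbone queries the indicator of each point of $\mathcal Z'$, so $q\le1/\tau$.

Let $V\subset\{0,1\}^D$ consist of the strings with at least $D/2$ ones. For a secret $v\in V^m$, define
$$F_v(k,x)=(x\cdot v_k/D-1/8)^2\in[0,1].$$
By Jensen's inequality, its average over $Y$ is at least $1/64$.

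**Hiding the secret.** We have $F_v(k,x)=\alpha_v\cdot\beta_{k,x}$. Here $\alpha_v$ concatenates the vectors $(v_k/\sqrt D,-1/\sqrt8)^{\otimes2}$, and $\beta_{k,x}$ equals $(x/\sqrt D,1/\sqrt8)^{\otimes2}$ in block $k$ and zero elsewhere. Their norms are at most $\frac98\sqrt m$ and $\frac98$.

Apply Grothendieck's inequality. Negating all signs together with probability $1/2$ makes $\mathbb Es(v)=0$. Then replace $g$ by $(1+g)/2$. We obtain a random $g\in\{0,1\}^Y$ and a number $0<A\le6\kappa\sqrt m$ with
$$\kappa F_v=A\,\mathbb E[s(v)\,g]\quad\text{for all }v.\tag{5}$$

For $1\le j\le n$, Markov's inequality and the Hahn–Banach theorem give a signed measure $\mu_j$ on $[0,1/j]$, of total variation at most $2jn^2$, with $R'(0)=\int R\,d\mu_j$ whenever $\deg R\le n$.

Let $\Pi$ be a polynomial of degree at most $n$ on $\mathbb R^Y$. Write $\Pi(d)=\sum_j\Pi_j(d,\dots,d)$ with $\Pi_j$ symmetric and $j$-linear. Differentiating once in each $t_i$ at zero gives
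$$j!\,\Pi_j(g_1,\dots,g_j)=\int\Pi(t_1g_1+\dots+t_jg_j)\,d\mu_j^{\otimes j}(t).$$
With independent copies $(s_i,g_i)$ of $(s,g)$, equation (5) then yields
$$\Pi(\kappa F_v)=\Pi(0)+\sum_{j=1}^n\frac{A^j}{j!}\,\mathbb E\Big[s_1(v)\cdots s_j(v)\int\Pi\Big(\sum_{i\le j}t_ig_i\Big)d\mu_j^{\otimes j}(t)\Big].$$
The right side equals $\int\Pi\,d\sigma_v$ for a signed measure $\sigma_v$ on $[0,1]^Y$. Taking $\Pi\equiv1$ shows that $\sigma_v$ has total mass $1$.

Replace each $s_i(v)$ by $1$ and each $\mu_j$ by $|\mu_j|$. This gives a positive measure $\sigma\ge|\sigma_v|$ that does not depend on $v$. The choice of $m$ ensures $4en^2A\le(2p)^{-1/n}$. Using $j^j/j!\le e^j$ and $2p\le1$, the mass of $\sigma$ is at most
$$\sum_{j=0}^n(2en^2A)^j\le\sum_{j=0}^n2^{-j}(2p)^{-j/n}\le\frac1p .$$
Add mass to $\sigma$ at $d=0$ until its mass is exactly $1/p$, and put
$$\mathcal C_v=p\,\delta_{\kappa F_v}+p\,(\sigma-\sigma_v).$$
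This is a probability measure, and $\int\Pi\,d\mathcal C_v=p\int\Pi\,d\sigma$ whenever $\deg\Pi\le n$. The probability of any $n$-tuple of samples is such a polynomial in $d$. Hence the law of a client's $n$ samples does not depend on $v$.

**Counting.** Draw independent uniform secrets $v^{(1)},\dots,v^{(\ell)}\in V^m$. A client has $l$ uniform and $d\sim\mathcal C_{v^{(l)}}$. Let $S$ consist of the clients drawn from the first term of $\mathcal C_{v^{(l)}}$. Then $\mathcal C(S)=p$ and
$$P_S(l,y)=\kappa F_{v^{(l)}}(y)/|\mathcal Z'| .$$
The output of any procedure is independent of the secrets.

Fix a transcript, and let $\mathcal A\subseteq\mathcal Z'$ be the set of points whose answer exceeds $\tau$. Suppose the transcript is $\tau$-accurate for an $\varepsilon$-clean version $Q$ of $P_S$. This has two consequences.

1. $Q$, and hence $P_S$, is positive on $\mathcal A$. So no $(l,k,x)\in\mathcal A$ has $x\cdot v^{(l)}_k=D/8$.
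2. $Q(\mathcal Z'\setminus\mathcal A)\le2\tau|\mathcal Z'|\le\varepsilon$, so $P_S(\mathcal A)\ge\kappa/64-2\varepsilon=2\varepsilon$. Since $P_S(\mathcal A)\le\kappa|\mathcal A|/|\mathcal Z'|$, the set $\mathcal A$ has density at least $1/128$.

By the second consequence, $\mathcal A$ has density at least $1/256$ in at least $\ell m/256$ of the $\ell m$ cubes. We have $|V|\ge2^{D-1}$. By Frankl–Rödl, the secret of each such cube satisfies the first consequence with probability at most
$$512(1-\epsilon_0/4)^D\le e^{-c_1D},$$
for an absolute constant $c_1>0$. The secrets of different cubes are independent. A union bound over the $T$ transcripts gives
$$\tfrac12\le T\,e^{-c_1D\ell m/256}.$$
The lower bounds on $D$ and $\ell m$ complete the proof. ∎

## A.7 Additional Proofs

*Proof of Proposition 1.* Let $\mathcal Z=[D]$ with $D=\lfloor1/(6\tau)\rfloor$, and let the backbone query every singleton. Draw a uniformly random subset $V$ of size $\lceil pD\rceil$, and put $p'=|V|/D$. A fraction $p'$ of the clients is uniform on $V$ and forms $S$. The others are uniform on the complement. Any population with two types of client satisfies Assumption 2 with $\chi=2$, since a type of mass $\pi$ has $r_i\le1/\pi$. The pooled distribution is uniform for every $V$.

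In an accurate transcript, the set $\mathcal A$ of points with answer above $\tau$ lies in $V$. It also satisfies $P_S(\mathcal A)\ge1-\varepsilon-2\tau D\ge1/3$. A fixed set of size at least $|V|/3$ lies in $V$ with probability at most $(p')^{|V|/3}=e^{-\Omega_p(1/\tau)}$. A union bound gives the first claim.

For the second claim, take $|V|=\lceil\sqrt p\,D\rceil$ and let $P$ be uniform. Then $P\otimes P\ge p\,P_S\otimes P_S$. Give $S$ mass $p$, and let the other clients draw their pair from
$$(P\otimes P-p\,P_S\otimes P_S)/(1-p).$$
The observed pairs have law $P\otimes P$ for every $V$, and the same count applies. ∎

*Proof of Proposition 2.* Let $\pi_i=dP_i/d\mu\le1$ and $\bar\pi=\mathbb E_i\pi_i$. For almost every $i$, $\pi_i$ vanishes $\mu$-almost everywhere on $\{\bar\pi=0\}$. So $r_i=\pi_i/\bar\pi$, and
$$\mathbb E_i\|r_i\|^2=\int_{\bar\pi>0}\frac{\mathbb E_i\pi_i^2}{\bar\pi}\,d\mu\le\mu(\mathcal Z).\qquad∎$$

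*Proof of Corollary 1.1.* The optimizer makes $Rd$ queries, one per gradient coordinate and round. The first part is Thm. 1 with every output acceptable.

For the second part, the aggregated gradients have norm at most $\sqrt d$. Run projected gradient descent from $0$ with step $D/\sqrt{dR}$, and let $\hat{\mathbf W}$ be the average iterate. The standard regret bound and convexity give
$$F_Q(\hat{\mathbf W})\le\min_{|\mathbf W|\le D}F_Q(\mathbf W)+D\sqrt{d/R}+2D\tau\sqrt d .$$
Since $f\ge0$ and $Q\le2P_S$, the minimum is at most $2\,\mathrm{OPT}$. For $R\ge4D^2d/\zeta^2$ and $\tau\le\zeta/(4D\sqrt d)$, the right side is at most $2\,\mathrm{OPT}+\zeta$. Apply Markov's inequality under $Q$, and then use $\mathrm{TV}(Q,P_S)\le\varepsilon$. ∎

*Proof of Corollary 1.2.* Every clean version $Q$ of $P_S$ is labeled by $f^*$ without noise. Repeating Thm. 1 gives, with probability at least $1-\delta$, a hypothesis with error at most $\varepsilon$ on such a $Q$. Its error on $P_S$ is at most $2\varepsilon$.

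Now suppose the feature distribution is shared. Under $P$, the label $f^*(x)$ has conditional probability at least $p$, and every other label has conditional probability at most $1-p$. A hypothesis with clean error $\epsilon'$ therefore has pooled error exceeding that of $f^*$ by an amount in $[(2p-1)\epsilon',\epsilon']$.

Estimate all pooled errors to within $\varepsilon$ on fresh clients. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2T/\delta))$ clients suffice with probability at least $1-\delta$. The empirical minimizer has pooled excess error at most $4\varepsilon$, and hence clean error at most $4\varepsilon/(2p-1)$. ∎
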